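# Which Rules Survive Absolute Commitments? A Revelation Principle on Rich Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with smart contracts can make threats that depend on each other's commitments. Landis and Schwartzbach call a game *Stackelberg resilient* if this leaves its equilibrium payoffs unchanged, and ask what can be implemented resiliently. We answer this question for generic social choice rules on finite private-value domains that have two agents or are *rich*, meaning that each outcome can be each agent's favorite. We work with finite multi-stage mechanisms, complete information and pure subgame perfect equilibria.

Such a rule has a resilient implementation if and only if it is *extortion-proof*, a condition on the rule alone. In that case it suffices to ask the agents for their types one at a time. The condition is necessary on every private-value domain.

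It follows that every resilient rule for single-peaked preferences with at least four outcomes is dictatorial. Among deterministic, voluntary auctions with finitely many prices and generic values, the anonymous resilient ones are exactly the group discounts. Finally, we give a counterexample to the published claim that resilience of games is downward closed, and prove downward closure for rules on rich domains.

## 1 Introduction

A mechanism on a blockchain has to work when its users deploy programs of their own. These programs can bind their owners irrevocably and can read one another. We ask which goals a designer can still achieve.

Suppose three members of a committee set a fee to low, medium or high by taking the median of their votes. Alice wants it high and Carol wants it low. Bob wants it medium, and prefers high to low. No group can gain by lying, and the fee should be medium. But Alice can deploy the following contract:

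> "*Unless Bob commits to voting high, I will vote low.*"

Bob is left with a choice between low and high, so he complies.

The designer may now try sealed ballots, extra rounds, or a procedure for challenging and fining a voter. We show that none of this helps. Any implementation of the median must let Alice obtain a low fee when she truly wants one, and her contract can do whatever she would have done in that case. The weakness belongs to the median rule itself.

We use the model of Hall-Andersen and Schwartzbach [HAS21], in which agents commit one after another and each commitment may depend on the later ones. Nested commitments of this kind go back to Howard [How71], and Harrenstein, Brandt and Fischer [HBF07] study optimal ones under the name of extortions. Landis and Schwartzbach [LS24a] define Stackelberg resilience, analyze two escrow contracts, and leave the design of resilient mechanisms open. They also attack first-price auctions, second-price auctions and EIP-1559 [LS23], and a model of decentralized exchanges [LS24b]. Each of these attacks concerns a particular mechanism, and leaves open whether another one could do the same job safely.

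Our question is that of subgame perfect implementation [MR88], with commitments added that the designer does not control. This differs from [ABT17], where the designer chooses a commitment protocol for a given game. One form of our condition strengthens single-valuedness of the core, whose link to strategy-proofness was studied by Sönmez [Sön99]. Another compares the worst result of honesty with results of lying, as obvious strategy-proofness does [Li17], but only with those results that honesty rules out.

### 1.1 Our Results

A *rule* maps the agents' types to an outcome. Throughout, each agent's utility depends on their own type only, rules are generic, and equilibria are pure (see Section 2). A rule is *resilient* if some resilient finite multi-stage mechanism implements it, and *$k$-resilient* if this holds when $k$ agents can commit.

An *extortion* is a list of agents who can reach a wrong outcome by lying, where each of them likes this outcome at least as much as the worst that their predecessors can inflict by lying. A *veto rule* is one where, in whatever order the types are revealed, each type only eliminates its owner's least preferred outcomes among those still possible.

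**Theorem 1 (Characterization, Theorem 10).** *On a finite domain that is rich or has two agents, a rule is resilient if and only if it admits no extortion. In that case, asking for the types publicly and in turn implements the rule and is $k$-resilient for every $k$. On rich domains, these rules are exactly the veto rules.*

Necessity holds on every domain and for every $k$ (Theorem 7). Sufficiency can fail for three agents without richness (Theorem 11), and we leave the exact condition in that case open.

We then apply these results to two standard settings.

**Theorem 2 (Voting, Theorems 12 and 14).** *On the domain of strict single-peaked preferences, every resilient rule with at least four outcomes in its range is dictatorial. With $n$ voters and $m\ge3$ outcomes, an anonymous onto $k$-resilient rule exists if $(m-2)k\le n-1$, and only if $(m-2)(k-1)\le n-1$.*

**Theorem 3 (Auctions, Theorems 15 and 17).** *Consider deterministic, voluntary auctions of identical items to unit-demand bidders, with finitely many prices and no value equal to a price. In a 2-resilient auction, raising a bid never displaces a winner. The anonymous resilient auctions are exactly the group discounts.*

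In particular, if such a 2-resilient auction sells $m$ slots in a block, then at most $m$ bidders can ever be included.

Finally, [LS24a, Theorem 14] states that a $k$-resilient game is $\ell$-resilient for all $\ell\le k$. This needs a correction.

**Theorem 4 (Downward Closure, Theorems 18 and 19).** *There is a three-agent game that is 3-resilient but not 1-resilient. However, on a finite rich domain, a $k$-resilient rule is $\ell$-resilient for every $\ell\le k$.*

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $X$ the outcomes. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. Agent $i$ has a type $\theta_i\in\Theta_i$ and utility $u_i(x,\theta_i)$, written $u_i(x)$ when the type is clear. The *domain* is $\Theta=\prod_i\Theta_i$. It is finite except in Section 5.

A *rule* is a map $f:\Theta\to X$ with finite range $Y$. All rules are *generic*: at each profile, distinct outcomes in $Y$ have distinct utility vectors. This is automatic for strict preferences, and it allows individual agents to be indifferent.

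The domain is *rich* if, for each $i$ and each $y\in Y$, some type of $i$ ranks $y$ first in $Y$, possibly with ties. The unrestricted, single-peaked and separable domains are rich, as is house allocation.

A *mechanism* is a finite tree whose leaves are labeled with outcomes, which may lie outside $Y$. At each internal node, one or more agents move simultaneously, having seen all earlier moves. This includes sealed bids and all games of perfect information. The agents know the profile $\theta$, but the mechanism does not depend on it. An *equilibrium* is a pure subgame perfect equilibrium.

A mechanism *implements* $f$ if, at each $\theta$, some equilibrium has outcome $f(\theta)$ and all equilibria have the same utility vector.

### 2.1 Absolute Commitments in Mechanisms

A *cut* for agent $i$ in a mechanism $G$ removes some of $i$'s actions, leaving at least one wherever $i$ moves. In the mechanism $C_i(G)$, agent $i$ publicly chooses a cut and the remaining tree is played. For a list $P=(i_1,\dots,i_k)$ of distinct agents, let
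$$C_P(G)=C_{i_1}(C_{i_2}(\cdots C_{i_k}(G)\cdots)).$$
An early agent cuts a tree that contains the later commitments, and can therefore condition on them. No agent can remove another's actions.

**Definition 1 (Resilience, after [LS24a]).** A mechanism $G$ is *$k$-resilient* if, for each profile and each list $P$ of $k$ distinct agents, $C_P(G)$ and $G$ have the same set of equilibrium utility vectors. A rule is *$k$-resilient* if a $k$-resilient mechanism implements it. *Resilient* means $n$-resilient.

Let $\sigma$ consist of strategies for some of the agents in a mechanism $H$. To *freeze* these agents to $\sigma$ is to remove all their other actions. We write $H[\sigma]$ for the result.

**Lemma 5.** *Let $s$ be an equilibrium of $H$ at $\theta'$, and let $\theta$ agree with $\theta'$ outside $S\subseteq N$. Then $s$ restricts to an equilibrium of $H[s_S]$ at $\theta$.*

*Proof.* Agents in $S$ cannot deviate. In each remaining subgame, every other agent has the same type and can reach the same outcomes by deviating as before. ∎

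## 3 Stackelberg Resilient Rules

In this section we prove the characterization. For $S\subseteq N$ and $j\notin S$, define
$$O_S(\theta)=\{f(r_S,\theta_{-S}) : r_S\in\Theta_S\},\qquad w_j(S,\theta)=\min_{z\in O_S(\theta)}u_j(z,\theta_j).$$
These are the outcomes that $S$ can reach by lying, and the worst that such lies can do to $j$. Neither depends on $\theta_S$. As $S$ grows, $O_S(\theta)$ grows from $\{f(\theta)\}$ to $Y$. In particular, $w_j(S,\theta)\le u_j(f(\theta))$.

**Definition 2 (Extortion).** An *extortion of length $k$* at $\theta$ is a list of distinct agents $i_1,\dots,i_k$ together with an outcome $y\in O_{\{i_1,\dots,i_k\}}(\theta)$, such that $y\ne f(\theta)$ and
$$u_{i_t}(y)\ \ge\ w_{i_t}(\{i_1,\dots,i_{t-1}\},\theta)\qquad\text{for } t=1,\dots,k.$$
A rule is *extortion-proof* if it admits no extortion.

An extortion can always be lengthened. Indeed, since $y\in O_{\{i_1,\dots,i_k\}}(\theta)$, the inequality holds for any agent appended to the list. Having no extortion of length one amounts to strategy-proofness together with a form of non-bossiness [SS81]: every lie that changes the outcome strictly hurts the liar.

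There is an equivalent form without lists. A nonempty coalition $T$ *blocks* $y$ at $\theta$ if each of its members strictly prefers every outcome in $O_{N\setminus T}(\theta)$ to $y$. That is, by telling the truth they all do better than $y$, whatever the others report.

**Lemma 6.** *A rule is extortion-proof if and only if, at each $\theta$, every $y\in Y$ other than $f(\theta)$ is blocked.*

*Proof.* Take an extortion with outcome $y$, lengthened to include all agents. For a nonempty $T$, let $j$ be its first member in the list. The predecessors of $j$ lie outside $T$, so $u_j(y)\ge w_j(N\setminus T,\theta)$. Hence $T$ does not block $y$.

Conversely, let $y\ne f(\theta)$ be unblocked, and start with the empty list. While the set $T$ of unlisted agents is nonempty, some $j\in T$ has $u_j(y)\ge w_j(N\setminus T,\theta)$, and we append $j$. The result is an extortion. ∎

This procedure tests the condition in time polynomial in the tables of $f$ and the utilities.

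We now turn an extortion into an attack on an arbitrary mechanism. As in the attack of [LS23], each contract dictates the later ones. The difficulty is that we do not know the mechanism, and a punishment must work against any contract that the victim deploys in defense. Resilience itself supplies these punishments, through the equilibria at other profiles.

**Theorem 7.** *On any domain, finite or not, a $k$-resilient rule admits no extortion of length at most $k$.*

*Proof.* Let $G$ be a $k$-resilient mechanism that implements $f$. Suppose there is an extortion at $\theta$ with outcome $y$. After lengthening it and renaming the agents, its list is $P=(1,\dots,k)$. Put $H_{k+1}=G$ and $H_j=C_j(H_{j+1})$, so that $H_1=C_P(G)$. We prove the following for $j=k+1,k,\dots,1$.

> *Claim.* Agents $1,\dots,j-1$ have strategies $\sigma$ in $H_j$ such that $H_j[\sigma]$ has an equilibrium at $\theta$ with outcome $y$.

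For $j=k+1$, we have $y=f(\theta')$ for some $\theta'$ that differs from $\theta$ only on agents $1,\dots,k$. Take an equilibrium of $G$ at $\theta'$ with outcome $y$, freeze these agents, and apply Lemma 5.

Now let $j\le k$, and let $\tau_1,\dots,\tau_j$ be the strategies given by the claim for $j+1$. Put $w=w_j(\{1,\dots,j-1\},\theta)$. Choose $\theta'$ that differs from $\theta$ only on agents $1,\dots,j-1$ and satisfies $u_j(f(\theta'))=w$. By resilience, $H_1$ has an equilibrium $s$ at $\theta'$ in which $j$ gets $w$.

The first $j-1$ moves of $s$ lead to a copy of $H_j$ in which only actions of agents $1,\dots,j-1$ have been removed. Let $\pi$ be their strategies under $s$ in this subgame, extended arbitrarily to the removed nodes. By Lemma 5, $H_j[\pi]$ has an equilibrium at $\theta$ in which $j$ gets $w$. Agent $j$ owns the root of $H_j[\pi]$. Hence every branch at this root has an equilibrium at $\theta$ in which $j$ gets at most $w$.

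Let $c$ be the cut that freezes $j$ to $\tau_j$. Define $\sigma$ by giving agents $1,\dots,j-1$ the instruction:

> "*If $j$ chooses the cut $c$, follow $\tau$. After any other cut, follow $\pi$.*"

In $H_j[\sigma]$, the branch $c$ is $H_{j+1}[\tau]$, which has an equilibrium with outcome $y$. Every other branch has an equilibrium that gives $j$ at most $w\le u_j(y)$. These equilibria, together with the choice of $c$ at the root, form an equilibrium with outcome $y$. This proves the claim.

For $j=1$ nobody is frozen, so $y$ is an equilibrium outcome of $C_P(G)$ at $\theta$. By genericity, its utility vector differs from that of $f(\theta)$. This contradicts resilience. ∎

For the converse, we use a local condition.

**Definition 3 (Veto Rule).** A rule is a *$k$-veto rule* if, for all $\theta$, all $S$ with $|S|<k$ and all $j\notin S$,
$$y\in O_{S+j}(\theta),\quad z\in O_S(\theta),\quad u_j(y)\ge u_j(z)\quad\Longrightarrow\quad y\in O_S(\theta).$$
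It is a *veto rule* if this holds for $k=n$, and hence for every $k$.

Learning the type of $j$ shrinks the possible outcomes from $O_{S+j}(\theta)$ to $O_S(\theta)$. The definition says that only the outcomes worst for $j$ disappear. The median fails this test. Given Carol's vote, Bob's vote eliminates the high fee but keeps the low one, which he likes less.

**Lemma 8.** *A $k$-veto rule admits no extortion of length at most $k$. On a rich domain, the converse holds.*

*Proof.* Take an extortion of length at most $k$ for a $k$-veto rule, and let $S_t$ be its first $t$ agents. If $y\in O_{S_t}(\theta)$, then the inequality for $i_t$ and the veto property give $y\in O_{S_{t-1}}(\theta)$. By induction $y\in O_\emptyset(\theta)=\{f(\theta)\}$, a contradiction.

Conversely, take $\theta,S,j,y,z$ as in Definition 3. Form $\theta'$ from $\theta$ by giving each member of $S$ a type that ranks $y$ first. This changes neither $O_S$ nor $O_{S+j}$. List $S$ in any order, followed by $j$. At $\theta'$, the members of $S$ satisfy their inequalities because $y$ is their favorite, and $j$ does because $u_j(y)\ge u_j(z)$. Since this is not an extortion, $y=f(\theta')\in O_S(\theta)$. ∎

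In the *sequential direct mechanism* $D_f$, agents $1,\dots,n$ publicly report types $r_1,\dots,r_n$ in turn, and the outcome is $f(r)$. In $C_P(D_f)$, every agent has a *truthful option* at their first move. For $j$ not in $P$, it is to report $\theta_j$. For $j$ in $P$, it is the cut that leaves only the report $\theta_j$ at all of $j$'s nodes.

**Theorem 9.** *If $f$ is a $(k+1)$-veto rule on a finite domain, then $D_f$ implements $f$ and is $\ell$-resilient for all $\ell\le k$.*

*Proof.* Fix $\theta$ and a list $P$ of at most $k$ agents, possibly empty. The game $C_P(D_f)$ is finite and has perfect information, so it has an equilibrium. We show that every equilibrium has outcome $f(\theta)$.

For a node $h$, let $S^h$ be the agents of $P$ who have already chosen a cut other than the truthful one. Let $\theta^h$ be $\theta$, except that each agent outside $P$ who has already reported is given their reported type. We prove, from the leaves upward, that every equilibrium of the subgame at $h$ has its outcome in $O_{S^h}(\theta^h)$.

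At a leaf, the reports agree with $\theta^h$ outside $S^h$, so the statement holds. At a node where an agent of $P$ reports, all children have the same $S^h$ and $\theta^h$, so it holds by induction.

Any other node $h$ is the first move of some agent $j$. Here $j\notin S^h$, $\theta^h_j=\theta_j$ and $|S^h|\le k$. Fix an equilibrium of the subgame. By induction, the truthful option leads to some $z\in O_{S^h}(\theta^h)$, and every option leads to an outcome in $O_{S^h+j}(\theta^h)$. The outcome $y$ that $j$ selects satisfies $u_j(y)\ge u_j(z)$. The veto property at $\theta^h$ gives $y\in O_{S^h}(\theta^h)$.

At the root, this set is $O_\emptyset(\theta)=\{f(\theta)\}$. ∎

**Theorem 10.** *Suppose the domain is finite, and is rich or has $n=2$. The following are equivalent.*

1. *The rule $f$ is resilient.*
2. *The rule $f$ is extortion-proof.*
3. *The mechanism $D_f$ implements $f$ and is $k$-resilient for every $k$.*

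*On a rich domain, they hold if and only if $f$ is a veto rule.*

*Proof.* Clearly (3) implies (1), and (1) implies (2) by Theorem 7. On a rich domain, Lemma 8 shows that (2) holds exactly for veto rules, and Theorem 9 with $k=n$ then gives (3).

Now let $n=2$ and assume (2). Fix $\theta$, a possibly empty list $P$, and an equilibrium of $C_P(D_f)$ with outcome $y$. Each agent $j$ can secure $w_j(N-j,\theta)$ by the truthful option, so no single agent blocks $y$.

Let $i$ be the agent who moves first and $j$ the other one. If $i$ takes the truthful option, the resulting outcome $z$ lies in $O_{\{j\}}(\theta)$. Since $j$ could then obtain $f(\theta)$, we have $u_j(z)\ge u_j(f(\theta))$. There is no extortion of length one, so $z=f(\theta)$. Hence $u_i(y)\ge u_i(f(\theta))$, and $N$ does not block $y$ either. By Lemma 6, $y=f(\theta)$. ∎

Without richness, a further attack appears: one agent can threaten a second with bribing a third.

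**Theorem 11.** *There is an extortion-proof rule with three agents, strict preferences and $|X|=4$ that is not resilient.*

*Proof.* There are two projects $A$ and $B$, and $X=\{\emptyset,A,B,AB\}$. Each agent is *in* or *out*, with the following preferences.

| agent | in | out |
|---|---|---|
| 1 | $AB\succ A\succ B\succ\emptyset$ | $\emptyset\succ B\succ A\succ AB$ |
| 2 | $AB\succ B\succ\emptyset\succ A$ | $\emptyset\succ A\succ B\succ AB$ |
| 3 | $AB\succ A\succ B\succ\emptyset$ | $\emptyset\succ A\succ B\succ AB$ |

The rule builds $A$ when agent 1 is in, and builds $B$ when agents 2 and 3 are both in. An outcome that is wrong about $A$ is blocked by agent 1. One that wrongly builds $B$ is blocked by an agent in $\{2,3\}$ who is out. The remaining errors are $\emptyset$ in place of $B$, blocked by $\{2,3\}$, and $A$ in place of $AB$, blocked by $N$. So the rule is extortion-proof.

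Suppose a resilient $G$ implements it. At (in, in, out) the outcome is $A$, the worst for agent 2. So the equilibrium strategies $\alpha_1,\alpha_3$ in $G$ yield $A$ whatever agent 2 does. Likewise, (out, out, in) gives strategies $\beta_1,\beta_2$ that yield $\emptyset$ whatever agent 3 does.

Take an equilibrium $s$ of $C_{(1,2,3)}(G)$ at (out, in, in). Its outcome is $B$. After agent 1's equilibrium cut, no pair of cuts by agents 2 and 3 leads to $AB$ under $s$, since both rank $AB$ first and would choose it. Consider instead this commitment for agent 1:

> "*If 2 commits to always playing $\beta_2$, I play $\beta_1$. Otherwise, if 3 commits to $\alpha_3$, I play $\alpha_1$. In all other cases I play as I would under $s$.*"

The first case yields $\emptyset$ and the second yields $A$. By Lemma 5, each subgame of the third kind has an equilibrium whose outcome is not $AB$. It is therefore an equilibrium for agent 3 to answer every refusal by agent 2 with $\alpha_3$, and for agent 2 to comply. This gives $\emptyset$, the favorite of agent 1. Following $s$ after all other commitments of agent 1, we obtain an equilibrium with outcome $\emptyset$, a contradiction. ∎

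## 4 Resilience in Voting

In this section, preferences are strict. Resilient rules include dictatorships and majority votes between two outcomes, but there are others.

For example, take outcomes $x_0,x_1,x_2$ and types $t_i: x_i\succ x_{i+1}\succ x_{i+2}$, with indices modulo 3. Let $n=3q-1$. Choose the unique $x_i$ such that at least $q$ agents report $t_i$ and fewer than $q$ report $t_{i+1}$. Consider an outcome $x_i$ that is not chosen. If at least $q$ agents have type $t_{i+1}$, they block it. Otherwise, fewer than $q$ have type $t_i$, and the remaining agents block it because their reports force $x_{i+2}$. By Lemma 6 and Theorem 10, the rule is resilient.

The usual domains leave much less room. Following [ACS03], call $a,b\in Y$ *adjacent* if every agent has a type $[ab]$ that ranks $a$ first and $b$ second in $Y$, and also a type $[ba]$. A rule is *dictatorial* if a fixed agent always gets their favorite outcome in $Y$.

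**Theorem 12.** *Let $f$ be resilient, with $|Y|\ge3$ and a connected adjacency graph. If the graph is not a star, then $f$ is dictatorial. If it is a star, there is a nonempty committee such that $f$ selects the center whenever some member ranks it first, and selects any other outcome whenever all members rank it first.*

*Proof.* The domain is rich, so $f$ is an extortion-proof veto rule. Let $\mathcal W_a$ be the family of coalitions $T$ such that $f$ selects $a$ whenever all of $T$ rank $a$ first. It is closed under supersets and does not contain $\emptyset$.

Note that $O_{N\setminus T}(\theta)=\{a\}$ implies $T\in\mathcal W_a$. Indeed, let all of $T$ rank $a$ first at $\theta'$. Then $a=f(\theta_T,\theta'_{-T})\in O_T(\theta')$, so listing $T$ gives an extortion unless $f(\theta')=a$.

We first show that for adjacent $a,b$ and every coalition $S$,
$$\text{exactly one of } S\in\mathcal W_a \text{ and } N\setminus S\in\mathcal W_b \text{ holds.}\tag{1}$$
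They cannot both hold. Let $S$ have type $[ab]$ and the others type $[ba]$. The outcome is $a$ or $b$, since otherwise everyone prefers $a$ to it and $a$ is unblocked. Say it is $a$. Then some $T$ blocks $b$. Its members prefer $a$ to $b$, so $T\subseteq S$. They prefer only $a$ to $b$, so $O_{N\setminus T}(\theta)=\{a\}$. Hence $S\in\mathcal W_a$. The other case is symmetric, which proves (1).

Next, let $b$ have distinct neighbors $a$ and $c$. We show that each minimal $M\in\mathcal W_b$ is a singleton. Suppose not, pick $j\in M$, and put $S=N\setminus M$. Let $\theta$ give type $[bc]$ to $j$ and type $[ab]$ to $M-j$.

- Since $\{j\}\notin\mathcal W_b$, (1) gives $N-j\in\mathcal W_a$. Thus $a\in O_S(\theta)$.
- Since $M-j\notin\mathcal W_b$, (1) gives $S+j\in\mathcal W_c$. Thus $c\in O_{S+j}(\theta)$.

Agent $j$ prefers $c$ to $a$, so the veto property gives $c=f(\theta')$ for some $\theta'$ with $\theta'_M=\theta_M$. At $\theta'$, all of $M$ prefer $b$ to $c$, and they can obtain $b$ by lying. This is an extortion, a contradiction.

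So $\mathcal W_b$ consists of the coalitions that meet some nonempty set $K$. By (1), for each neighbor $a$ of $b$, the family $\mathcal W_a$ consists of the supersets of $K$. For a star, we take $b$ to be the center and are done.

If the graph is not a star, we can choose $b$ so that one of its neighbors also has degree at least two. The minimal coalition $K$ of that neighbor is then a singleton $\{i\}$. By (1) and connectivity, $\mathcal W_a=\{T: i\in T\}$ for every $a\in Y$. Thus $i$ is a dictator. ∎

For single-peaked preferences the graph is a path, which is not a star when $|Y|\ge4$. For onto rules with separable preferences on two or more binary issues, it is a hypercube. In both cases only dictatorships are resilient.

More is possible when few agents can commit. Let the outcomes be $1,\dots,m$ with $m\ge3$, and let the types be all strict single-peaked orders. Given integers $n\ge q_1\ge\dots\ge q_{m-1}\ge1$, the *quota rule* selects an outcome at most $a$ exactly when at least $q_a$ peaks are at most $a$.

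**Theorem 13 (Moulin [Mou80]; Barberà, Gul, Stacchetti [BGS93]).** *A rule on this domain is anonymous, onto and strategy-proof if and only if it is a quota rule.*

**Theorem 14.** *Let $1\le k\le n$. An anonymous onto $k$-resilient rule on this domain exists if $(m-2)k\le n-1$, and only if $(m-2)(k-1)\le n-1$.*

*Proof.* We claim that for $2\le k\le n$, a quota rule is a $k$-veto rule if and only if every gap $q_a-q_{a+1}$ is at least $k-1$.

Suppose a gap $d=q_a-q_{a+1}$ is at most $k-2$. Then $q_a<n$ or $q_{a+1}>1$. Reflecting the line exchanges these cases, so assume $q_a<n$. Give peak $a$ to $q_{a+1}-1$ agents and peak $a+2$ to $n-q_a-1$ agents. One further agent $j$ has peak $a+1$ and prefers $a+2$ to $a$. Let $S$ be the remaining $d+1<k$ agents. Counting peaks shows that $a\in O_S(\theta)$ and $a+2\in O_{S+j}(\theta)\setminus O_S(\theta)$. So the veto property fails.

Conversely, suppose all gaps are at least $k-1$, and let $K=S+j$ have at most $k$ members. If $|O_K(\theta)|\le2$, then $O_S(\theta)$ either equals $O_K(\theta)$ or is a singleton, and the veto property follows from strategy-proofness.

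Otherwise, let $a=\min O_K(\theta)$, and let $M_b$ count the agents outside $K$ with peak at most $b$. Since $K$ can reach both $a$ and an outcome at least $a+2$,
$$q_a\le M_a+|K|\le M_{a+1}+k\le q_{a+1}-1+k\le q_a .$$
All these are equalities. So the outcome is $a$ exactly when all peaks in $K$ are at most $a$, and it exceeds $a+1$ exactly when all of them exceed $a+1$. It never exceeds $a+2$, because $M_{a+2}\ge q_{a+1}-1\ge q_{a+2}$ when $a+2<m$.

Hence $O_K(\theta)=\{a,a+1,a+2\}$. The set $O_S(\theta)$ is $\{a,a+1\}$, $\{a+1\}$ or $\{a+1,a+2\}$, according to whether $j$'s peak is below, at or above $a+1$. In each case it consists of $j$'s best outcomes in $O_K(\theta)$. This proves the claim.

If $(m-2)k\le n-1$, take $q_a=1+(m-1-a)k$. This is a $(k+1)$-veto rule, so it is $k$-resilient by Theorem 9. Conversely, an anonymous onto $k$-resilient rule is a $k$-veto quota rule, by Theorem 7, Lemma 8 and Theorem 13. Its $m-2$ gaps are each at least $k-1$, and they sum to at most $n-1$. ∎

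The median has equal quotas, so for $n\ge3$ it is not even 2-resilient. Spreading the quotas $k$ apart protects against any $k$ committing agents.

## 5 Resilience in Auctions

We now sell identical items, such as slots in a block, to bidders who want one each. An outcome of an *auction* specifies a set of winners and a price for each of them from a finite set $Q\subset(0,\infty)$. Bidder $i$ has a value $v_i\in[0,\infty)\setminus Q$. A winner who pays $p$ gets utility $v_i-p$, and a loser gets $0$. Excluding values in $Q$ makes the rule generic. We assume the auction is *voluntary*: a bidder with value $0$ never wins.

This domain need not be rich, but Theorem 7 still applies, even to mechanisms that use fines and rewards off the equilibrium path. Note that Definition 1 constrains every equilibrium, including those in which an indifferent agent goes along with an attack, as in [LS24b]. The necessity results below rely on this.

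**Theorem 15.** *In a 2-resilient auction, raising a bidder's value never turns a winner into a loser. Consequently, there is a profile at which all bidders who ever win are winners together.*

*Proof.* By Theorem 7, the auction is strategy-proof. Since anyone can report $0$, every winner has positive utility. Strategy-proofness also shows that a winner whose value moves to any value above their price still wins at that price. As there is no extortion of length one, we obtain:

> $(*)$ The outcome does not change when a loser's value moves to $0$, or when a winner's value moves to any value above their price.

So raising a winner's value changes nothing. Suppose that $j$ loses at $\theta$ and has a report that makes a winner $i$ lose. Then $w_i(\{j\},\theta)\le0$. Let $y$ be the outcome when $i$ reports $0$ and everyone else is truthful. We have $y\ne f(\theta)$, $u_j(y)\ge0=u_j(f(\theta))$ and $u_i(y)=0$. Thus the list $(j,i)$ with outcome $y$ is an extortion, a contradiction.

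For the last statement, choose a winning profile for each bidder who has one, and take their coordinatewise maximum. ∎

Bidders therefore cannot compete for the items, but they can help each other. Fix a schedule $p(1)\ge\dots\ge p(n)$ in $Q\cup\{\infty\}$. A set $W$ is *affordable* if every member's value exceeds $p(|W|)$. Unions of affordable sets are affordable, so there is a largest one. Serving it at price $p(|W|)$ is an equal-price cost-sharing rule of Moulin [Mou99].

We call this rule a *group discount* if $p(s+1)<p(s)$ whenever $p(s+1)<p(1)$. That is, once the price starts to fall, it keeps falling. Examples are a posted price with unlimited supply and an equal split of a fixed cost.

**Mechanism 16.**

1. The bidders publicly and in turn announce bids in $Q\cup\{0\}$.
2. The largest set $W$ whose members all bid at least $p(|W|)$ is served at price $p(|W|)$.

**Theorem 17.** *An anonymous auction is resilient if and only if it is a group discount. In that case, Mechanism 16 implements it and is $k$-resilient for every $k$.*

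*Proof.* Let $f$ be anonymous and resilient. Fix $h>\max Q$, and let $\theta^W$ give value $h$ to the members of $W$ and $0$ to the others. By anonymity, at $\theta^W$ either all of $W$ win at a common price $p(|W|)$, or nobody wins. In the latter case set $p(|W|)=\infty$.

If $W\neq\emptyset$ is the set of winners at $\theta$, then $(*)$ gives $f(\theta)=f(\theta^W)$. So $W$ is affordable and pays $p(|W|)$. Conversely, let $W$ be affordable at $\theta$. By $(*)$, the set $W$ wins when its members have their values in $\theta$ and the others have $0$. By Theorem 15, its members still win at $\theta$. Thus the winners form an affordable set that contains every affordable set.

Suppose $p(s)<p(s+1)$. Give $s+1$ bidders a common value between these prices, and the others $0$. Any $s$ of them form an affordable set, so all $s+1$ win, although that set is not affordable. Hence $p$ is non-increasing.

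Suppose $p(s)=p(s+1)<p(1)$. Give value $h$ to a set $W$ of $s$ bidders, a value between $p(s)$ and $p(1)$ to another bidder $j$, and $0$ to the rest. The rule serves $W+j$. Let $y=f(\theta^W)$, which serves only $W$ at the same price. The members of $W$ are indifferent between these outcomes, and they can make $j$ lose by reporting $0$. So $W$ followed by $j$ is an extortion, a contradiction. Thus $f$ is a group discount.

For the converse, fix a profile and a possibly empty list of commitments in Mechanism 16. The game is finite and has perfect information, so it has an equilibrium. Let $W^*$ be the largest affordable set, and let $s=|W^*|$.

A bidder's truthful bid is the largest element of $Q\cup\{0\}$ not exceeding their value. As before, each bidder $i$ has a truthful option at their first move, and it secures $\max(0,v_i-p(1))$. In any equilibrium, the winners therefore form an affordable set, which is a subset of $W^*$. If $s=0$ or $p(s)=p(1)$, the same guarantee shows that they are all of $W^*$.

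Otherwise, $p(t)>p(s)$ for all $t<s$. Call a node *clean* if each member of $W^*$ who has already moved took the truthful option. We show, from the leaves upward, that every equilibrium below a clean node serves at least $s$ bidders.

This holds at a clean leaf. It also holds at a clean node that is not the first move of a member of $W^*$, since all its children are clean. At the first move of $j\in W^*$, the truthful option leads to at least $s$ winners, and so to a price at most $p(s)$. Bidder $j$ is among these winners, as otherwise $j$ could be added. So in equilibrium $j$ gets at least $v_j-p(s)>0$, which requires at least $s$ winners.

The root is clean, so the winners are exactly $W^*$. ∎

## 6 Downward Closure

One might expect that taking commitments away from some agents cannot create an attack. However, a commitment can also serve as a defense.

**Theorem 18.** *There is a three-agent game of perfect information with strict preferences that is 3-resilient but not 1-resilient.*

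*Proof.* Agent 2 either stops with outcome $y$ or continues. Agent 3 then stops with outcome $x$ or continues. Finally, agent 1 chooses $z$ or $z'$. The utilities are as follows.

| agent | $x$ | $y$ | $z$ | $z'$ |
|---|---|---|---|---|
| 1 | 2 | 3 | 0 | 1 |
| 2 | 3 | 2 | 0 | 1 |
| 3 | 2 | 0 | 3 | 1 |

Without commitments, agent 1 would choose $z'$, so agent 3 stops and the outcome is $x$. If only agent 1 can commit, they commit to $z$. Agent 3 would then continue, so agent 2 stops at $y$, which is agent 1's favorite. The game is therefore not 1-resilient.

Now let all three agents commit. If agent 2 commits before agent 3, then agent 2 can declare:

> "*I continue if agent 3 commits to always stopping. Otherwise I stop.*"

Whatever agent 1 does, agent 3 now chooses between $x$ and $y$, and prefers $x$. Since $x$ is agent 2's favorite, the outcome is $x$.

If agent 3 commits before agent 2, then agent 3 can commit to always stopping. Agent 2 then chooses $x$ over $y$. So agent 3 gets at least 2, and the outcome is $x$ or $z$. It is not $z$, because agent 2 can always secure $y$. Thus every order yields $x$. ∎

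Downward closure is restored when the designer may change the mechanism.

**Theorem 19.** *If $f$ is a $k$-resilient rule on a finite rich domain, then $D_f$ implements $f$ and is $\ell$-resilient for every $\ell<k$.*

*Proof.* By Theorem 7 and Lemma 8, $f$ is a $k$-veto rule. Apply Theorem 9 with $k-1$ in place of $k$. ∎
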